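\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{dfn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\DeclareMathOperator{\diag}{diag}

\title{Pure Bayesian Nash Equilibrium for Every Finite Prior in the $n$-Agent Double Game Prisoner Dilemma}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which $n$-agent Double Game Prisoner Dilemmas have a pure Bayesian Nash Equilibrium for every independent finite prior. These are the two-action games in which each agent has a private cost of cooperating; interactions may involve any number of agents at once. Among indecomposable games (strongly connected, with no rank-one cut), exactly three families have this property up to relabelling actions: supermodular games, weighted potential games, and best-shot public good games on a graph, in which one hub may be able to reverse the value of the good. When influence between agents is mutual, we remove the indecomposability assumption: the property holds exactly when each component is spliced together from these three families. In both cases it is equivalent to a condition on first derivatives and is decidable. Games that have both one-way influence and a decomposition are not classified.
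\end{abstract}

\section{Introduction}

In a pure equilibrium each agent looks at its own preferences and acts, without using a lottery. With finitely many actions, private values and independent atomless types, such an equilibrium always exists \cite{RR,MW}. With finitely many types, existence can depend on details of the prior that a modeller does not know.

Huot and Edalat \cite{HE} therefore single out the \emph{full set}: the payoff tables that have a pure Bayesian Nash Equilibrium (BNE) for every finite type space and prior. They prove that it contains the two-agent Double Game Prisoner Dilemma (DGPD) of \cite{EGS}. We ask what remains of this guarantee when more agents take part.

\subsection{The $n$-agent Double Game Prisoner Dilemma}

\begin{dfn}
An \emph{$n$-agent DGPD} is a uniform multigame with agents $I=\{1,\dots,n\}$, actions $C,D$ and two local games. The material game is any game in which $D$ is strictly dominant. The social game pays $1$ for $C$ and $0$ for $D$. An agent of type $\theta_i\in[0,1]$ gives them weights $1-\theta_i$ and $\theta_i$. Types are independent and have finite support.
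\end{dfn}

Let $x_j$ be the probability that agent $j$ cooperates, and let $g_i(x)<0$ be agent $i$'s expected material gain from playing $C$ instead of $D$. Type $\theta_i$ compares $g_i(x)$ with the cost $-\theta_i/(1-\theta_i)$. The polynomial $g_i$ does not involve $x_i$ and is \emph{multi-affine}, that is, affine in each variable. Up to additive constants, every such family of polynomials arises. This leads to the following description.

\begin{dfn}
A \emph{game} consists of a box $X=\prod_iX_i$ of nondegenerate compact intervals and multi-affine polynomials $g_i$ not involving $x_i$.

A \emph{staircase} for agent $i$ consists of levels $\ell_0<\dots<\ell_N$ in $X_i$, with $N\ge0$, and thresholds $t_1<\dots<t_N$. With $t_0=-\infty$ and $t_{N+1}=+\infty$, it defines
\[F_i(h)=\{\ell_k: t_k\le h\le t_{k+1}\}.\]
An \emph{equilibrium} is a point with $x_i\in F_i(g_i(x))$ for all $i$. The game is \emph{full} if it has an equilibrium for every choice of staircases.
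\end{dfn}

A finite prior gives a staircase whose thresholds are the costs and whose levels are the cumulative probabilities. The equilibria are then the pure BNE. Conversely, every staircase in $[0,1]$ comes from a prior: discard the steps outside the range of $g_i$, and put masses $\ell_0$ and $1-\ell_N$ on $\theta_i=1$ and $\theta_i=0$. So for a DGPD, being full means belonging to the full set of \cite{HE}.

To \emph{relabel} agent $i$ is to replace $(x_i,g_i)$ by $(-x_i,-g_i)$. This exchanges its actions and preserves fullness.

\subsection{Three families of games}

Write $W_{ij}=\partial_jg_i$. Agent $j$ \emph{influences} $i$ if $W_{ij}$ is not the zero polynomial. In an undirected graph, $N(i)$ is the set of neighbours of $i$, and $N[i]=N(i)\cup\{i\}$.

\begin{dfn}
A game is:
\begin{enumerate}
\item \emph{supermodular} if, after relabelling some agents, all $W_{ij}\ge0$ on $X$;
\item a \emph{weighted potential game} if $\lambda_ig_i=\partial_i\Phi$ for some constants $\lambda_i>0$ and some multi-affine $\Phi$;
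\item a \emph{best-shot game} if, after relabelling some agents, there is an undirected graph such that
\begin{equation}\label{prod}
g_i=b_i+\kappa_i\prod_{j\in N(i)}(a_j-x_j),
\end{equation}
where $a_i,b_i,\kappa_i$ are constants, $\kappa_i>0$, and $a_j-x_j\ge0$ on $X_j$. This last inequality may fail for one agent, the \emph{hub}, provided it is adjacent to all the others.
\end{enumerate}
\end{dfn}

Without a hub, (\ref{prod}) describes a local public good. A contribution by $j$ succeeds with probability $1/a_j$, and one success in a neighbourhood is enough.

\begin{dfn}
A \emph{split} of a square matrix $W$ is a set $A$ such that $|A|,|A^c|\ge2$ and both $W_{A,A^c}$ and $W_{A^c,A}$ have rank at most one.

A game is \emph{indecomposable} if its influence digraph is strongly connected and $W$, as a matrix of rational functions, has no split. Influence is \emph{mutual} if $W_{ij}\equiv0$ exactly when $W_{ji}\equiv0$.
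\end{dfn}

Theorem~\ref{main} shows that an indecomposable game is full exactly when it belongs to one of the three families. Theorem~\ref{mutual} classifies all full games with mutual influence, decomposable or not. The main step is Proposition~\ref{unbal}: if the weights that symmetrize $W(x)$ are needed and vary with $x$, the payoffs must factor as in (\ref{prod}).

\subsection{Related work}

The closest work is \cite{HE}, whose conditions for fullness are sufficient only and concern two agents. That complementarity or a potential gives pure equilibria is classical \cite{Vives,MS}. Potentials for monotone replies to linear and multi-affine aggregates were developed in \cite{DHZ,Kuk,Jensen}, and our existence proofs follow this line. Best-shot games go back to Hirshleifer \cite{Hir}; see \cite{GGJVY} for networks.

Converse results are known for other models. Harks and Klimm \cite{HK} show that, among continuous costs, only affine and exponential ones guarantee pure equilibria in weighted congestion games. Gopalakrishnan, Marden and Wierman \cite{GMW} show that a potential is necessary in cost sharing. Neary \cite{Neary} proves that a graph is bipartite exactly when every binary-action game of substitutes on it has a pure equilibrium. Those results vary the network or the payoff functions. Here one payoff table is fixed and only the prior varies.

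Splits come from Cunningham \cite{Cun}. Studying them through an inverse matrix with indeterminate diagonal is an idea of Hartfiel and Loewy \cite{HL}; see also \cite{CGGR}. Our local condition is a form of weak sign symmetry \cite{Carlson}.

\section{Double games with indecomposable interactions}

\subsection{General remarks}

A real matrix $W$ is \emph{balanced} if there are signs $\epsilon_i$ with $\epsilon_i\epsilon_jW_{ij}\ge0$. It is \emph{symmetrizable} if there are $\lambda_i>0$ with $\lambda_iW_{ij}=\lambda_jW_{ji}$. An interior point of $X$ is \emph{generic} if no nonzero minor of the polynomial matrix $W$ vanishes there. Generic points form a dense open set, and at these points $W(x)$ has the same support and splits as $W$.

The irreducible factors of a multi-affine polynomial are multi-affine and involve disjoint sets of variables. We also use the following fact.

\begin{lemma}\label{zero}
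Let an irreducible multi-affine polynomial $h$ change sign on a connected open set $\Omega$. Given finitely many polynomials not divisible by $h$, there is a zero of $h$ in $\Omega$ at which none of them vanishes and across which $h$ changes sign.
\end{lemma}
\begin{proof}
Some segment in $\Omega$, parallel to a coordinate axis $x_k$, has endpoints where $h$ has opposite signs. Write $h=h_0+h_1x_k$. The zeros of $h$ in $\Omega$ include the graph $x_k=-h_0/h_1$ over an open set. A polynomial vanishing on that graph is divisible by $h$.
\end{proof}

\subsection{Existence of pure Bayesian Nash Equilibrium}

\begin{prop}\label{exist}
Supermodular games, weighted potential games and best-shot games are full.
\end{prop}
\begin{proof}
In the supermodular case, $x\mapsto(\max F_i(g_i(x)))_i$ is monotone on the finite grid of levels, so it has a fixed point.

In the potential case, put $c_i(\ell_k)=\sum_{l\le k}t_l(\ell_l-\ell_{l-1})$ and maximize $\Phi(x)-\sum_i\lambda_ic_i(x_i)$ over the grid. Moving $x_i$ from $\ell_{k-1}$ to $\ell_k$ changes this function by $\lambda_i(\ell_k-\ell_{k-1})(g_i-t_k)$. A maximizer is therefore an equilibrium.

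Now consider (\ref{prod}). For fixed staircases, the parameters admitting an equilibrium form a closed set. So we may assume that $a_j>\max X_j$ for non-hubs, and that no level of the hub $0$ equals $a_0$.

Without a hub, set $y_j=-\log(a_j-x_j)$. Then
\[\log\big((g_i-b_i)/\kappa_i\big)=-\sum_{j\in N(i)}y_j.\]
Both changes of variable are increasing, so they preserve staircases once thresholds at most $b_i$ are discarded. The new game has the potential $-\sum_{\text{edges }ij}y_iy_j$.

With a hub, divide its levels into those below and those above $a_0$. Keeping only the lower levels gives the previous case. Keeping only the upper levels gives a supermodular game, after relabelling the hub. We are done if either group is empty. Otherwise let $x'$ and $x''$ be equilibria of the two restricted games, and let $t$ be the threshold between the groups.

If neither is an equilibrium of the original game, then $g_0(x')>t>g_0(x'')$. But $g_i(x')>b_i>g_i(x'')$ for $i\ne0$, so $x'_i\ge x''_i$. This gives $g_0(x')\le g_0(x'')$, a contradiction.
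\end{proof}

\subsection{Reciprocal influence}

Let $W$ have zero diagonal and put $M=\diag(\delta)-W$. A \emph{P-matrix} is one whose principal minors are all positive. If the principal submatrix $M_T$ is a P-matrix and $i,j\notin T$, define
\[W^T_{ij}=W_{ij}+W_{iT}M_T^{-1}W_{Tj}.\]
This is the influence of $j$ on $i$ after the agents in $T$ have adjusted linearly.

\begin{dfn}
$W$ is \emph{reciprocal} if $W^T_{ij}W^T_{ji}\ge0$ for all $\delta$, all $T$ (possibly empty) such that $M_T$ is a P-matrix, and all distinct $i,j\notin T$.
\end{dfn}

Reciprocity is a closed condition and passes to principal submatrices. It is preserved when row $j$ and column $j$ are multiplied by numbers with positive product: multiply $\delta_j$ by that product. Schur complements give
\begin{equation}\label{schur}
\det M_{T\cup j}=(\delta_j-W^T_{jj})\det M_T,\qquad
W^{T\cup j}_{ii}=W^T_{ii}+\frac{W^T_{ij}W^T_{ji}}{\delta_j-W^T_{jj}}.
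\end{equation}
Suppose that $M_T$ is a P-matrix and that the reciprocity inequalities hold for all sets smaller than $T$. Then (\ref{schur}) gives $W^{T'}_{jj}\le W^T_{jj}$ for $T'\subseteq T$. Consequently
\begin{equation}\label{extend}
M_{T\cup j}\text{ is a P-matrix whenever }\delta_j>W^T_{jj}.
\end{equation}

\begin{prop}\label{local}
If a game is full, then $W(x)$ is reciprocal for every $x\in X$.
\end{prop}
\begin{proof}
It suffices to take $W=W(x^*)$ with $x^*$ interior. We first show that $W^T_{ii}\ge0$ whenever $M_T$ is a P-matrix and $i\notin T$.

Put $\zeta=M_T^{-1}W_{Ti}$, take $L>\|\zeta\|_\infty$, and let $\varepsilon>0$ be small. Choose staircases as follows.
\begin{itemize}
\item Agent $i$ has levels $x_i^*\pm\varepsilon$ and threshold $g_i(x^*)$.
\item Agent $k\in T$ has levels $x_k^*+\varepsilon s$, where $s$ runs over a grid of $[-L,L]$ of mesh at most $\varepsilon$. Its thresholds are $g_k(x^*)+\varepsilon\delta_ks$ for all grid points but the lowest. Note that $\delta_k>0$.
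\item Every other agent $k$ has the single level $x_k^*$.
\end{itemize}
Write an equilibrium as $x^*+\varepsilon z^\varepsilon$, and let $z$ be a limit point as $\varepsilon\to0$. Then $z_i=\pm1$ and $z_i(Wz)_i\ge0$. For $k\in T$, the number $z_k$ is $(Wz)_k/\delta_k$ truncated to $[-L,L]$.

Put $w=z_T-z_i\zeta$, so that $(M_Tw)_k=\delta_kz_k-(Wz)_k$. This vanishes unless $z_k=\pm L$, and in that case its sign is weakly opposite to that of $w_k$. For a P-matrix, $w_k(M_Tw)_k\le0$ for all $k$ implies $w=0$ \cite{FP}. Hence $W^T_{ii}=z_i(Wz)_i\ge0$.

Reciprocity now follows by induction on $|T|$. By (\ref{extend}), $W^{T\cup j}_{ii}\ge0$ for all $\delta_j>W^T_{jj}$. Let $\delta_j\downarrow W^T_{jj}$ in (\ref{schur}).
\end{proof}

For the next two lemmas, let $W$ be strongly connected. Treat the $\delta_k$ as indeterminates and write $R=M^{-1}$ and $H=\operatorname{adj}M$. We use three facts.
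\begin{itemize}
\item Every entry of $R$ is nonzero. Indeed, a shortest path from $i$ to $j$ contributes to $H_{ij}$ the product of the $\delta_k$ off the path, and this monomial cannot cancel.
\item $\partial R_{ij}/\partial\delta_k=-R_{ik}R_{kj}$.
\item Whenever $M$ is invertible, $R_{A,A^c}$ and $W_{A,A^c}$ have the same rank \cite{FM}.
\end{itemize}

\begin{lemma}\label{ratio}
Let $W$ be strongly connected and without splits, over a field of characteristic zero. Fix $i\ne j$ and put $\rho_k=R_{ik}/R_{jk}$ for $k\notin\{i,j\}$. If $\rho_k=cR_{ki}/R_{kj}$ with $c$ independent of $k$, then the $\rho_k$ are pairwise distinct.
\end{lemma}
\begin{proof}
Suppose a level set $A$ of $\rho$ has at least two elements. For $k\in A$ and $m\notin A\cup\{i,j\}$,
\[\frac{\partial\rho_k}{\partial\delta_m}=R_{jm}\,(\rho_k-\rho_m)\,\frac{R_{mk}}{R_{jk}}.\]
So $R_{mk}/R_{jk}$ is the same for all $k\in A$. This also holds for $m=i,j$, hence $R_{A^c,A}$ has rank one. The transposed argument applies to $R_{A,A^c}$. Thus $A$ is a split, a contradiction.
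\end{proof}

\begin{lemma}\label{point}
A real reciprocal matrix that is strongly connected and has no split is balanced or symmetrizable.
\end{lemma}
\begin{proof}
Let $\Omega$ be the set of $\delta$ for which $M$ is a P-matrix. It is open and closed under increasing coordinates, hence connected. For $i\neq j$ we have $H_{ij}=W^T_{ij}\det M_T$ with $T=I\setminus\{i,j\}$. So $H_{ij}H_{ji}\ge0$ on $\Omega$.

\emph{Case 1: no $H_{ij}$ changes sign on $\Omega$.} Let $s_{ij}=s_{ji}$ be its sign. Taking $\delta$ large shows that $s_{ij}$ is the sign of $W_{ij}$ when $W_{ij}\ne0$.

Start at a point of $\Omega$ where all entries of $H$ are nonzero, and lower $\delta_1$ until $\det M=0$. By (\ref{extend}) we stay in $\Omega$ until then. At the endpoint $H$ has rank one, so $H_{ij}H_{11}=H_{i1}H_{1j}$. The first row and column of $H$ do not involve $\delta_1$. Hence $s_{ij}=s_{i1}s_{j1}$, and $W$ is balanced.

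\emph{Case 2: an irreducible factor $h$ of some $H_{ij}$ changes sign on $\Omega$.} Let $K\neq\emptyset$ be the set of indices of its variables. By Lemma~\ref{zero} and $H_{ab}H_{ba}\ge0$, the factor $h$ divides $H_{ab}$ exactly when it divides $H_{ba}$. It divides no $H_{aa}$, since these are positive on $\Omega$.

Choose a zero of $h$ in $\Omega$ at which the following are nonzero: the $\partial h/\partial\delta_k$ for $k\in K$, the $H_{ab}$ not divisible by $h$, and the quotients $H_{ab}/h$ of the others. At this point, $R_{ab}=0$ implies $R_{ba}=0$ and $a,b\notin K$. Differentiation also gives
\[R_{ak}R_{kb}=c_{ab}\,\partial h/\partial\delta_k\quad\text{for all }k,\qquad c_{ab}\ne0.\]
The right side is nonzero exactly for $k\in K$. So $R_{ab}\ne0$ is an equivalence relation on $I\setminus K$, with at least two classes.

Let $A$ be a union of some but not all classes, and take $b\notin A\cup K$. The last display shows that all rows of $R_{A,K}$ are proportional. Likewise, all columns of $R_{K,A}$ are proportional. The other entries between $A$ and $A^c$ vanish, and $|A^c|\ge2$. As there is no split, $|A|=1$. Therefore $I\setminus K=\{i,j\}$.

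By multi-affinity, $H_{ij}$ and $H_{ji}$ are now constant multiples of $h$. So $R_{ij}=cR_{ji}$ identically. Differentiating in $\delta_k$ gives $R_{ik}R_{kj}=cR_{jk}R_{ki}$, and Lemma~\ref{ratio} applies. Differentiating again in $\delta_l$, for distinct $k,l\in K$, gives
\[(\rho_l-\rho_k)(R_{jl}R_{lk}R_{kj}-R_{jk}R_{kl}R_{lj})=0.\]
Thus the second factor vanishes. It also vanishes for $l=i$, by the first derivative. So $\lambda_k=R_{jk}/R_{kj}$ satisfies $\lambda_kR_{kl}=\lambda_lR_{lk}$ for all $k,l$. At a point of $\Omega$ where $R$ has no zero entry, these weights are positive. They symmetrize $R$, hence also $M$ and $W$.
\end{proof}

\subsection{Classification of the full set}

Lemma~\ref{point} supplies signs or weights separately at each point $x$. We now determine how they can vary with $x$. The signs cannot vary at all.

\begin{lemma}\label{bal}
If the influence digraph is strongly connected and $W(x)$ is balanced at all generic points, then the game is supermodular.
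\end{lemma}
\begin{proof}
It suffices to show that no entry changes sign. Suppose an irreducible factor $h$ of an entry does. By Lemma~\ref{zero}, there are two generic points between which exactly the nonzero entries divisible by $h$ change sign. Compare the balancing signs at these points. This divides $I$ into two nonempty sides, and a nonzero $W_{ab}$ is divisible by $h$ exactly when $a,b$ are on different sides.

Let $x_k$ occur in $h$. By strong connectivity, each side contains an agent $a$ influenced from the other side. Then $g_a$ involves $x_k$, so $W_{ak}\ne0$. But $W_{ak}$ does not involve $x_k$, so it is not divisible by $h$. Thus $k$ is on the side of $a$. This places $k$ on both sides, a contradiction.
\end{proof}

The weights can vary, but the next lemma restricts how. Two vertices are \emph{twins} if they have the same neighbours outside the pair.

\begin{lemma}\label{rigid}
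Let $S$ be a symmetric $n\times n$ matrix with zero diagonal over a field $\F$ of characteristic zero. Assume that $n\ge3$, that its graph is connected, and that it has no split. Let $\mu_{ik}\in\F$ vanish for $i=k$ and on edges. In the exterior algebra on a basis $e_1,\dots,e_n$, put
\[\omega_i=e_i\wedge\sum_jS_{ij}e_j,\qquad \alpha_i=\sum_k\mu_{ik}e_k.\]
If $\sum_i\alpha_i\wedge\omega_i=0$, then there are $\beta_k,\gamma_i\in\F$ such that $\mu_{ik}=\beta_k-\gamma_iS_{ik}$ for all $i\ne k$.
\end{lemma}
\begin{proof}
The conclusion is a linear system over $\F$, so we may solve it over $\F(\delta)$. Put $M=\diag(\delta)-S$, $R=M^{-1}$ and $f_i=\sum_jM_{ij}e_j$. Then $e_i=\sum_jR_{ij}f_j$ and $\omega_i=f_i\wedge e_i$.

Let $E_i$ be the span of $e_i$ and $f_i$. We must find a vector $\beta$ with $\alpha_i\in\beta+E_i$ for all $i$. Since $\sum_i\omega_i=0$, both the relation and this goal are unchanged if we add a common vector to all $\alpha_i$, or add an element of $E_i$ to $\alpha_i$. Using these moves, arrange that $\alpha_i=\sum_kc_{ik}f_k$ with $\alpha_n=0$ and $c_{in}=0$. The relation says that for distinct $i,j,k$,
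\begin{equation}\label{triple}
R_{ij}(c_{ik}-c_{jk})+R_{jk}(c_{ji}-c_{ki})+R_{ki}(c_{kj}-c_{ij})=0.
\end{equation}

For distinct $i,j<n$, define
\[u_{ij}=\frac{R_{ij}}{R_{in}R_{jn}},\qquad v_{ij}=\frac{c_{ij}}{R_{jn}},\qquad p_{ij}=(1,u_{ij},v_{ij}).\]
Equation (\ref{triple}) with $k=n$ says that $p_{ij}=p_{ji}$. For $i,j,k<n$ it says that $p_{ij},p_{jk},p_{ki}$ are linearly dependent. By Lemma~\ref{ratio}, their $u$-coordinates are distinct, so any two of them are independent.

\emph{Case 1: the $p_{ij}$ span a space of dimension at most two.} Then $v_{ij}=\sigma+\tau u_{ij}$ for some $\sigma,\tau$. For $i<n$, the vector $\alpha_i-\sigma e_n-(\tau/R_{in})e_i$ lies in the span of $f_i$ and $f_n$. Its $f_n$-coefficient is $-\sigma R_{nn}-\tau$. So $\beta=\sigma e_n-(\sigma R_{nn}+\tau)f_n$, which lies in $E_n$, has the required property.

\emph{Case 2: they span a space of dimension three.} For distinct $i,j$ with $1<i,j<n$, the vector $p_{ij}$ is a nonzero multiple of $p_{1i}-\tau_{ij}p_{1j}$, where $\tau_{ij}\tau_{ji}=1$. So the $p_{1i}$ already span, and $n\ge5$.

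If $p_{1i},p_{1j},p_{1k}$ are independent, the dependence of $p_{ij},p_{jk},p_{ki}$ gives $\tau_{ij}\tau_{jk}\tau_{ki}=1$; this is Menelaus' theorem. If they are dependent, choose $p_{1l}$ outside their span and multiply the identities for $ijl$, $jkl$ and $kil$ to obtain the same equation. Hence $\tau_{ij}=t_j/t_i$ for some nonzero $t_i$.

Put $P_1=0$ and $P_i=t_ip_{1i}$. Each $P_i-P_j$ is a nonzero multiple of $p_{ij}$. If $b_i,a_i$ are the first two coordinates of $P_i$, then the $b_i$ are distinct and
\[u_{ij}=\frac{a_i-a_j}{b_i-b_j}.\]
Translate so that all $b_i\ne0$, and let $Z=\diag(1/b_1,\dots,1/b_{n-1},0)$. Set $\xi_i=R_{in}/b_i$ and $\eta_i=a_i\xi_i$ for $i<n$, with $\xi_n=0$ and $\eta_n=1$. Direct substitution gives $ZR-RZ=\xi\eta^\top-\eta\xi^\top$. Multiplying by $M$ on both sides gives
\[(Z_{ii}-Z_{jj})S_{ij}=\det(w_i,w_j),\qquad w_i=\big((M\xi)_i,(M\eta)_i\big).\]
The $Z_{ii}$ are distinct, and each $w_i\ne0$ by connectivity. Thus non-adjacent vertices $j,k$ have parallel vectors and are twins.

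For each common neighbour $i$ of $j$ and $k$, the coefficient of $e_i\wedge e_j\wedge e_k$ in the original relation gives $S_{ij}\mu_{jk}=S_{ik}\mu_{kj}$. If $\mu_{jk}\ne0$, this makes $\{j,k\}$ a split. Hence $\mu=0$, and we take $\beta=\gamma=0$.
\end{proof}

\begin{prop}\label{unbal}
Let a game be indecomposable, with $W(x)$ reciprocal on $X$ and unbalanced at a generic point $x^0$. Then it is a weighted potential game, or a best-shot game on a graph without twins.
\end{prop}
\begin{proof}
Here $n\ge3$. The matrix stays unbalanced near $x^0$, so it is symmetrizable there by Lemma~\ref{point}. Hence its support is a connected undirected graph. Computing weights along a spanning tree gives rational functions $\lambda_i$, positive near $x^0$, such that $S_{ij}=\lambda_iW_{ij}$ is symmetric.

\emph{Step 1: the variation of the weights.} Put $\mu_{ik}=\partial_k\log(\lambda_i/\lambda_k)$. On an edge $ik$, the ratio $\lambda_i/\lambda_k=W_{ki}/W_{ik}$ does not involve $x_k$, so $\mu_{ik}=0$.

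The forms $\omega_i=\lambda_i\,dx_i\wedge dg_i$ sum to zero. Exterior differentiation gives $\sum_id\log\lambda_i\wedge\omega_i=0$. Subtract the common form $\sum_k(\partial_k\log\lambda_k)\,dx_k$ from each $d\log\lambda_i$. We obtain the hypothesis of Lemma~\ref{rigid}, with $e_k=dx_k$ and $\F=\R(x)$.

If $\mu=0$, all ratios $\lambda_i/\lambda_j$ are constant, and we have a weighted potential game. Assume from now on that $\mu\ne0$. Lemma~\ref{rigid} gives rational functions $\beta_k$ and $\phi_i$ with
\begin{equation}\label{beta}
\mu_{ik}=\beta_k\quad(k\notin N[i]),\qquad \beta_k=\gamma_i\lambda_iW_{ik}\quad(k\in N(i)),
\end{equation}
where we write $\phi_i=1/(\gamma_i\lambda_i)$ whenever $\gamma_i\ne0$.

Some $\beta_k$ is nonzero, and this property propagates along walks of even length. If the graph were bipartite, we would have $W_{ik}=\phi_i\beta_k$ on all edges from one side to the other. Since $W_{ki}$ has the sign of $W_{ik}$, the matrix would be balanced near $x^0$.

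So the graph is not bipartite, all $\beta_k$ are nonzero, and $W_{ik}=\phi_i\beta_k$ on every ordered edge. The graph is not complete, because $\mu\ne0$, so $n\ge4$. It has no twins, since they would form a split. In particular, at most one vertex is \emph{universal}, that is, adjacent to all others.

\emph{Step 2: $\beta_k$ depends only on $x_k$ when $k$ is not universal.} Take an induced path $k,i,j$. Since $g_j$ does not involve $x_k$,
\begin{equation}\label{path}
\beta_k=\partial_k\log(\lambda_j/\lambda_i)=\partial_k\log W_{ij}.
\end{equation}
The first equality holds for any $i\in N[k]$ and $j\notin N[k]$. So for $l\ne k$ and any such pair,
\[\partial_l\beta_k=\partial_k(\mu_{jl}-\mu_{il}).\]
By (\ref{beta}) this vanishes if $i,j$ are both inside or both outside $N[l]$. Such a pair exists unless $N[l]$ equals $N[k]$ or its complement. The first exception would make $k,l$ twins. In the second, $k$ and $l$ have no common neighbour, so the last expression in (\ref{path}) does not involve $x_l$.

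Thus $\partial_l\beta_k=0$ for all $l\neq k$. As $W_{ij}$ is affine in $x_k$, we get $\beta_k=1/z_k$, where $z_k=x_k-a_k$ and $a_k$ is constant.

\emph{Step 3: the product form.} For every non-universal neighbour $k$ of $i$ we have $z_k\partial_kg_i=\phi_i$. Expand $g_i$ in the variables $z_k$. Each monomial must contain all of these neighbours or none of them. This gives the form (\ref{prod}), apart from signs, if no vertex is universal. It also gives that form for $g_0$ if $0$ is universal.

In the latter case, take $i\ne0$. The set $N_i=N(i)\setminus\{0\}$ is nonempty, since otherwise $\{i,0\}$ would be a split. We have $g_i=b_i(x_0)+\kappa_i(x_0)\prod_{k\in N_i}z_k$ with $b_i,\kappa_i$ affine. Therefore
\[\beta_0=\frac{\partial_0g_i}{\phi_i}=\frac{\kappa_i'}{\kappa_i}+\frac{b_i'}{\kappa_i\prod_{k\in N_i}z_k}.\]
The right side does not involve $x_i$. As $i\neq 0$ is arbitrary, $\beta_0$ depends only on $x_0$. Hence $b_i'=0$, and all $\kappa_i$ are multiples of a single factor $x_0-a_0$. The product form holds again.

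\emph{Step 4: the signs.} For an induced path $k,i,j$, the nonnegative polynomial $W_{ij}W_{ji}$ contains $z_k$ exactly once. So only the factor of a universal vertex can change sign on $X$. Relabel so that all factors of constant sign satisfy $a_k-x_k\ge0$.

A factor that changes sign occurs in $W_{ij}W_{ji}$ either twice or not at all. Hence the constants $\kappa_i$ in (\ref{prod}) have a common sign. Suppose it is negative. If some factor changes sign, relabelling that agent reverses all the $\kappa_i$. If none does, all $W_{ij}\ge0$, contrary to the choice of $x^0$.
\end{proof}

\begin{thm}\label{main}
For an indecomposable game, the following are equivalent:
\begin{enumerate}
\item the game is full;
\item $W(x)$ is reciprocal for every $x\in X$;
\item the game is supermodular, a weighted potential game, or a best-shot game.
\end{enumerate}
\end{thm}
\begin{proof}
Proposition~\ref{local} gives $1\Rightarrow2$. Lemma~\ref{bal} and Proposition~\ref{unbal} give $2\Rightarrow3$. Proposition~\ref{exist} gives $3\Rightarrow1$.
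\end{proof}

\subsection{Example}

Place the agents on a graph. Suppose the material gain from defecting is $T(k)>0$ when $k$ neighbours cooperate, where $T$ is strictly increasing.

\begin{corollary}
Let the graph be connected and non-bipartite, with at least four vertices, maximum degree $\Delta$, and no split in its adjacency matrix. The DGPD is full if and only if the increments $T(k+1)-T(k)$, for $0\le k<\Delta$, form a geometric progression.
\end{corollary}
\begin{proof}
If the ratio of the progression is $1$, the game has a potential. If it is $\rho\ne1$, then $g_i$ is a constant plus a multiple of $\prod_{j\in N(i)}(1-(1-\rho)x_j)$. This is a best-shot game, after relabelling everyone when $\rho>1$.

Conversely, the game is indecomposable, and an odd cycle prevents it from being supermodular. The graph is not complete, so a vertex $m$ of degree $\Delta$ has non-adjacent neighbours $l,v$. With a weighted potential,
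\[\lambda_m\partial_l\partial_vg_m=\lambda_l\partial_m\partial_vg_l=0,\]
so the increments are constant. With the product form, changing $x_l$ from $0$ to $1$ multiplies $\partial_vg_m$ by a constant. That constant is the ratio of any two successive increments.
\end{proof}

The Petersen graph satisfies the hypotheses, since it is $2$-connected and has girth five. On it, $T=(1,2,3,4)$ and $T=(1,2,4,8)$ give a pure BNE for every finite prior. The intermediate table $T=(1,2,4,7)$ does not.

\section{Double games with mutual influence}

\subsection{General remarks}

Two groups of agents can be joined so that each sees the other through a single number.

\begin{dfn}
Let $g^A$ and $g^B$ be games on $A\cup\{*\}$ and $B\cup\{*\}$, where $A,B$ are disjoint and $|A|,|B|\ge2$. Put $\varphi=g^A_*$ and $\psi=g^B_*$. Suppose the interval of $*$ contains the range of $\psi$ in $g^A$, and the range of $\varphi$ in $g^B$. Their \emph{splice} is the game on $A\cup B$ given by
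\[g_i=g_i^A(x_A,\psi(x_B))\quad(i\in A),\qquad g_j=g_j^B(x_B,\varphi(x_A))\quad(j\in B).\]
\end{dfn}

\begin{prop}\label{splice}
A splice of full games is full.
\end{prop}
\begin{proof}
Fix staircases, and let $y_0<\dots<y_N$ be the values of $\psi$ on the grid of $B$. Let $Y_k$ be the set of values of $\varphi$ at equilibria of the agents in $A$ when $x_*=y_k$. These sets are finite and nonempty.

Put $r_0=\min Y_0$ and $r_k=\min\{r\in Y_k:r\ge r_{k-1}\}$. Suppose this first fails at step $k$. Give agent $*$ the levels $y_0,\dots,y_k$, with strictly increasing thresholds $t_l$ just below $r_{l-1}$. Level $y_0$ then requires $\varphi<r_0$. Level $y_l$ with $0<l<k$ requires $r_{l-1}\le\varphi<r_l$. Level $y_k$ requires $\varphi\ge r_{k-1}$. All are impossible, which contradicts the fullness of $g^A$.

So $A$ has a nondecreasing response to $\psi$. Likewise $B$ has one to $\varphi$. Their composition has a fixed point on a finite chain, as in \cite[Lemma 1]{HE}. This gives an equilibrium.
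\end{proof}

\subsection{Classification of the full set}

A split of the Jacobian need not come from a splice, because the direction in which one side sees the other may vary with its own variables. We show that a suitable split does.

\begin{thm}\label{mutual}
For a game with mutual influence, the following are equivalent:
\begin{enumerate}
\item the game is full;
\item $W(x)$ is reciprocal for every $x\in X$;
\item each connected component is obtained by finitely many splices from supermodular games, weighted potential games and best-shot games.
\end{enumerate}
\end{thm}
\begin{proof}
By Propositions~\ref{exist}, \ref{local} and \ref{splice}, only $2\Rightarrow3$ remains. We use induction on $n$ and assume that the game is connected. By Lemma~\ref{bal} and Theorem~\ref{main}, we may assume that $W$ has a split and is unbalanced at a generic point $x^0$. For a set $B$, let $\partial B$ denote its vertices that have a neighbour outside $B$.

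\emph{Step 1: an indecomposable quotient.} Consider partitions of $I$ into parts $B_s$, each a singleton or a split. Choose representatives $j_s\in\partial B_s$, and call the principal submatrix on them the \emph{quotient}. Between different parts,
\[W_{ij}=r_i\,W_{j_sj_t}\,q_j\qquad(i\in B_s,\ j\in B_t),\]
where $r_i,q_i$ are nonzero exactly for $i\in\partial B_s$. For those $i$, reciprocity gives $r_iq_i>0$ at $x^0$. So changing representatives affects neither the graph, the splits nor the balance of the quotient. The formula also shows that every split of the quotient lifts to a split of $W$.

Start from the partition into singletons. Suppose the quotient has a split with sides $A',B'$, and let $ij$ be an edge with $i\in A'$ and $j\in B'$. If the submatrices on $A'\cup\{j\}$ and $B'\cup\{i\}$ were both balanced at $x^0$, their signs could be matched on $i,j$. The rank-one condition would then balance the whole quotient. So we can merge one side into a single part and keep the quotient unbalanced.

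We end with an unbalanced quotient $Q$ without splits, and with a part $B$ that is a split of $W$. Put $A=I\setminus B$. The graph of $Q$ has a cycle, since a tree with $W_{ij}W_{ji}>0$ on its edges is balanced. It is therefore $2$-connected: on four or more vertices, a cut vertex would give a split. In particular, $\partial A$ meets at least two parts.

\emph{Step 2: for $j\in\partial B$ and $i,i'\in\partial A$, the ratio $W_{ji}/W_{ji'}$ does not involve $x_B$.} The ratio is the same for all $j\in\partial B$. So it does not involve $x_l$ for $l\in\partial B$: take $j=l$.

Now let $l\in B\setminus\partial B$. It suffices to treat $i,i'$ in different parts. Choose $i,i',j$ as representatives, and join $i$ to $i'$ by a path in $Q-j$. By Lemma~\ref{point}, $Q$ is symmetrizable near $x^0$. So the two directed products around the resulting cycle are equal. This expresses $W_{ji}/W_{ji'}$ through rows indexed by $A$, and none of these involves $x_l$.

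\emph{Step 3: for $i\in\partial A$ and $j,j'\in\partial B$, the ratio $W_{ij}/W_{ij'}$ does not involve $x_A$.} The ratio is the same for all $i\in\partial A$. So it does not involve $x_k$, for $k\in A$, unless $k\notin\partial A$ and $k$ is adjacent to all of $\partial A$.

Such a vertex $k$ has a neighbour outside its part, so we can choose it as a representative. In $Q$ it is not adjacent to $j$, but it is adjacent to every neighbour of $j$. Let $i$ be one of these neighbours.

Freeze all non-representatives at $x^0$, using first $j$ and then $j'$ to represent $B$. Proposition~\ref{unbal} applies to both resulting games. Along an induced path $l,m,v$, the quantity $\partial_l\log W_{mv}$ is zero in a weighted potential game. In a best-shot game it equals $1/(x_l-a_l)$, for any two distinct neighbours $l,v$ of $m$.

If both games have weighted potentials, then $\partial_k\log W_{ij}=\partial_k\log W_{ij'}=0$ at $x^0$. Otherwise the graph of $Q$ has no twins. Then $Q-j$ is not complete, since two neighbours of $j$ would be twins. So $Q-j$ contains an induced path on three vertices. The two games give the same value on this path at $x^0$, so both are best-shot games.

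Since $k,j$ are not twins, $k$ has a neighbour $m$ not adjacent to $j$. Let $v\ne k$ be another neighbour of $m$. At $x^0$ we obtain
\[\partial_k\log W_{ij}=\partial_k\log W_{mv}=\partial_k\log W_{ij'}.\]
In both cases the argument applies throughout a neighbourhood of $x^0$. This proves Step 3.

\emph{Step 4: the splice.} Let $\psi(x_B)$ be one of the $g_i$ with $i\in\partial A$, with $x_A$ frozen at $x^0_A$. By Step 3, $\nabla_Bg_i=u_i\nabla\psi$ for every $i\in A$. The factor $u_i$ equals $W_{ij}/\partial_j\psi$ for each $j\in\partial B$, so it does not involve $x_B$. Thus
\[g_i=v_i(x_A)+u_i(x_A)\psi(x_B)\qquad(i\in A),\]
with $u_i,v_i$ multi-affine. Step 2 similarly gives $g_j=v_j(x_B)+u_j(x_B)\varphi(x_A)$ for $j\in B$.

For $i\in\partial A$ and $j\in\partial B$,
\[(u_i\partial_i\varphi)(u_j\partial_j\psi)=W_{ij}W_{ji}\ge0.\]
The two factors are nonzero polynomials in disjoint variables, so they have a common constant sign. Replacing $\psi$ by $-\psi$ if necessary, we make both nonnegative.

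Define $g_i^A=v_i+u_ix_*$ and $g^A_*=\varphi$, with $x_*$ ranging over $\psi(X_B)$. Define $g^B$ in the same way. Their splice is $g$.

For generic $x$ and $j\in\partial B$, the Jacobian of $g^A$ at $(x_A,\psi(x_B))$ is the submatrix of $W(x)$ on $A\cup\{j\}$, with row $j$ divided by $u_j$ and column $j$ by $\partial_j\psi$. The product of these numbers is positive, so this Jacobian is reciprocal. Such points are dense, so $g^A$ satisfies condition 2. The same holds for $g^B$. Both games have mutual influence and fewer than $n$ agents, which completes the induction.
\end{proof}

\subsection{Algorithmic results}

The definition of the full set ranges over arbitrarily many types. Condition 2 removes that quantifier.

\begin{corollary}
For an $n$-agent DGPD with rational payoffs that is indecomposable or has mutual influence, membership in the full set is decidable.
\end{corollary}
\begin{proof}
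Condition 2 of Theorems~\ref{main} and \ref{mutual} is a first-order sentence over the reals in the variables $x$ and $\delta$. Tarski's decision procedure applies.
\end{proof}

\section{Conclusion}

We determined the full set of the $n$-agent DGPD for indecomposable games (Theorem~\ref{main}) and for all games with mutual influence (Theorem~\ref{mutual}). In these games, existence of a pure BNE for every finite prior always comes from complementarity, a weighted potential, a best-shot structure, or a splice of these.

Proposition~\ref{local} remains a necessary condition for decomposable games with one-way influence, but we have not shown that it is sufficient there. It would also be natural to let the social bonus depend on the other agents' actions. The threshold functions then become ratios of multi-affine polynomials, and further families may appear.

\end{document}
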